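\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}

\title{When computational complexity is an escape from Roth's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth proved that every stable marriage procedure can be manipulated. Pini, Rossi, Venable and Walsh gave procedures that are NP-hard to manipulate, and asked whether hardness can hold on average, or when preferences are correlated. We study these questions for deterministic procedures, complete preference lists and a single manipulator.

Assuming that some NP search problem is hard on average for circuits, we construct a distribution of independent preference lists with two properties. Every stable marriage procedure, however expensive, is manipulable with probability $1-o(1)$. Yet there is a polynomial time procedure against which polynomial size circuits find a manipulation with only negligible probability. The assumption is also necessary. In contrast, we prove that no such separation exists for independent lists that are single-peaked on fixed axes, follow Mallows models of constant dispersion, or stay within $O(\log n)$ positions of fixed lists. The bound $O(\log n)$ is tight if exponentially hard one-way functions exist. Finally, under the first assumption, we obtain a similar separation for Pareto efficient voting rules with two voters.
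\end{abstract}

\section{Introduction}

In the stable marriage problem, $n$ men and $n$ women each rank the members of the other sex. A matching is \emph{stable} if no man and woman prefer each other to their partners. Gale and Shapley \cite{gs} showed how to find such a matching in polynomial time. Their algorithm can reward a person who lies, and Roth \cite{roth} proved that this is true of every procedure that always returns a stable matching.

Bartholdi, Tovey and Trick \cite{btt} suggested a way round impossibility theorems of this kind: a profitable lie does no harm if nobody can find it. Pini, Rossi, Venable and Walsh \cite{prvw} brought this idea to stable marriage. They constructed procedures, including gender neutral ones, that are NP-hard to manipulate. They asked whether a procedure can be hard to manipulate on average, and whether hardness survives when people of the same sex have similar preferences.

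A further question lies behind both of these. In the profiles built by the two reductions in \cite{prvw}, the men all have different first choices. Nobody can manipulate the men-proposing Gale--Shapley algorithm on such a profile. The hard manipulations there are ones that the new procedure itself introduces. For complexity to be an escape from Roth's theorem, it must give protection where no choice of procedure removes the manipulations. We therefore ask for an efficiently samplable distribution on which \emph{every} stable marriage procedure is manipulable with noticeable probability, together with an efficient procedure whose manipulations efficient agents almost never find. We call such a pair an \emph{escape}.

Our first result is that an escape exists if and only if some NP search problem is hard on average (Theorem~\ref{main}). Under this assumption, we construct one in which the preference lists are independent. With probability $1-o(1)$, any given stable marriage procedure can be manipulated by $n^{1-\epsilon}$ different people. Against our procedure, a polynomial size circuit that sees the whole profile, and may choose the manipulator, succeeds with negligible probability. The procedure is gender neutral on all profiles that are changed by swapping the sexes.

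Our second result limits where this can happen. Suppose the lists are independent and, apart from rare events, each person's list draws its initial segments from a polynomial size family. We show how to turn any procedure that is hard to manipulate on average into one that, with high probability, returns the same matching and cannot be manipulated at all (Theorem~\ref{convert}). This covers single-peaked preferences on fixed axes and Mallows models of constant dispersion. It also gives a threshold for correlated preferences. If the lists are independent and lie within $d$ positions of master lists, there is no escape for $d=O(\log n)$. There is one for $d=\omega(\log n)$, assuming exponentially hard one-way functions (Theorem~\ref{threshold}).

Our last result returns to voting. If NP search is hard on average, the same method gives an escape from the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite} for Pareto efficient rules with two voters and many candidates (Theorem~\ref{voting}).

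The distributions in our positive results are constructed for the purpose. We do not claim that they resemble preferences met in practice.

\section{Background}

A \emph{profile} gives each of the men $m_1,\dots,m_n$ and women $w_1,\dots,w_n$ a strict and complete list of the other sex. A \emph{stable marriage procedure} $f$ is a deterministic map from profiles to their stable matchings. We write $f_i(P)$ for the partner of person $i$ at profile $P$.

\subsection{The Gale--Shapley algorithm}

In the men-proposing algorithm, a free man proposes to the best woman who has not yet rejected him, and each woman holds the best proposal she has received. We use four known facts, and their counterparts with the sexes exchanged.

\begin{itemize}
\item[(F1)] The result does not depend on the order of the proposals. It is the \emph{male optimal} matching, which gives each man his best stable partner and each woman her worst \cite{gs,gi}.
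\item[(F2)] Given three stable matchings, assigning each person the median of his or her three partners gives a stable matching \cite{gi,ts}.
\item[(F3)] Given a set of pairs, we can find a stable matching that contains them, or decide that there is none, in polynomial time \cite{gi,dias}.
\item[(F4)] Given a profile and a woman, we can compute in polynomial time a complete list which, among all her possible complete lists, gets her the truly best partner from the men-proposing algorithm \cite{tst}.
\end{itemize}

\subsection{Gender neutrality and manipulability}

The \emph{mirror image} $\bar P$ of a profile $P$ is obtained by exchanging the names $m_i$ and $w_i$ for all $i$. Mirror images of matchings are defined in the same way. We call $f$ \emph{gender neutral} if $f(\bar P)$ is the mirror image of $f(P)$ whenever $\bar P\ne P$. Some exception of this kind is unavoidable \cite{endriss}.

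\begin{example}
Take $m_i:w_{i+1}>w_{i+2}>w_i$ and $w_i:m_{i+1}>m_{i+2}>m_i$, with indices modulo 3. This profile is its own mirror image. A matching that is its own mirror image marries some $m_i$ to $w_i$, and is then blocked by $m_i$ and $w_{i-1}$.
\end{example}

A \emph{manipulation} of $f$ at $P$ consists of a person and a complete list which, reported in place of that person's list in $P$, gets that person a strictly better partner according to $P$. If there is one, $f$ is \emph{manipulable at $P$}. As in \cite{prvw}, lists may be reordered but not truncated.

\subsection{Hardness on average}

A function is \emph{negligible} if it is $O(n^{-c})$ for every $c$. It is \emph{noticeable} if it is at least $n^{-c}$ for some $c$ and all large $n$. A \emph{distribution} $D$ specifies a random profile for each $n$. It is \emph{samplable} if this profile can be generated in polynomial time, and \emph{independent} if the $2n$ lists are independent. The lists need not be identically distributed.

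A procedure $f$ is \emph{hard to manipulate on $D$} if every polynomial size circuit family, given $P\sim D$, outputs a manipulation of $f$ at $P$ with negligible probability. The pair $(D,f)$ is an \emph{escape} if:
\begin{itemize}
\item $D$ is samplable and $f$ is a polynomial time stable marriage procedure;
\item $f$ is hard to manipulate on $D$;
\item the minimum, over all stable marriage procedures $g$, of the probability that $g$ is manipulable at $P\sim D$ is noticeable.
\end{itemize}
The procedures $g$ may depend on $D$ and need not be efficient.

We say that \emph{NP search is hard on average} if some polynomial time sampler, on input $1^\kappa$, outputs a 3-CNF formula that is satisfiable with noticeable probability, while every polynomial size circuit family finds a satisfying assignment with negligible probability. This holds if there are one-way functions secure against circuits, and it fails if $\mathrm{NP}\subseteq\mathrm{P/poly}$. See \cite{pv} for related formulations.

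We may assume that the formula is satisfiable with probability at least $1-2^{-\kappa}$. To arrange this, take the disjunction of polynomially many independent samples and convert it to 3-CNF. A solution of the result solves one of the samples, so it is still hard to find. By padding, we may also assume that the number of variables is a fixed polynomial in $\kappa$.

\section{Manipulating stable marriage procedures on average}

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item NP search is hard on average.
\item An escape exists.
\item For every $\epsilon\in(0,1)$ there are $\gamma>0$ and an escape $(D,f)$, with $D$ independent and $f$ gender neutral, such that the following holds. For every stable marriage procedure $g$, with probability $1-O(n^{-\gamma})$, at least $n^{1-\epsilon}$ people can each manipulate $g$ at $P\sim D$. They can do so with lists in the supports of their own distributions.
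\end{enumerate}
\end{theorem}

The last clause shows that forbidding lists which a truthful person would never submit does not remove the manipulations.

The idea is to make a man and a woman bargain. Each has a favourite outcome and a set of acceptable compromises. If the two sets meet, either person can force a compromise, or something better, under any stable marriage procedure. If the sets are disjoint, stability requires that one of the two gets his or her favourite. A procedure that hands out favourites too readily is manipulated by forcing. A procedure that returns compromises is manipulated by reporting a disjoint set. We arrange that plausible disjoint sets exist, that the procedure cannot tell who is responsible for them, and that they are hard to find.

\subsection{Disjoint sets that are hard to find}

A \emph{puzzle} of width $q$ consists of a map $\Gamma$ from $\{0,1\}^k$ to subsets of $[q]=\{1,\dots,q\}$, and a random set $Z\subseteq[q]$ called the \emph{challenge}. A string $u$ \emph{solves} $Z$ if $\Gamma(u)\cap Z=\emptyset$. We require polynomial time algorithms to sample $Z$, to compute $\Gamma$, and to find a preimage under $\Gamma$ of a given set or decide that it has none.

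The puzzle has \emph{defect} at most $\eta$ if there is a joint distribution of a challenge $Z$ and a uniformly distributed string $\sigma$ under which $\sigma$ solves $Z$ with probability at least $1-\eta$. This joint distribution need not be samplable. The \emph{guessing probability} $\pi$ is the probability that an independent uniform string solves $Z$.

A random 3-CNF formula $\varphi$ on $k$ variables gives the following \emph{formula puzzle}. The ground set consists of all clauses with at most three literals, and two copies of $[k]$. The set $\Gamma(u)$ contains the clauses that $u$ falsifies, and records the bits of $u$ in the first copy. To draw $Z$, draw $\varphi$ and a uniform $\rho\in\{0,1\}^k$, and negate variable $i$ throughout $\varphi$ whenever $\rho_i=1$. The set $Z$ contains the resulting clauses, and records $\rho$ in the second copy.

Then $u$ solves $Z$ exactly when $u\oplus\rho$ satisfies $\varphi$. Let $u_\varphi$ be a fixed solution of $\varphi$, or the zero string if there is none. The string $\sigma=u_\varphi\oplus\rho$ is uniform. Hence the defect is at most the probability that $\varphi$ is unsatisfiable.

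We now let two people challenge each other. Fix a puzzle and a power of two $t\ge2$. Take $K=2tq+2$ \emph{options}, numbered $1,\dots,K$. Two of them are called marker 1 and marker 2. The others form $2t$ \emph{cells} $(h,j)$, with $h\in\{1,2\}$ and $j\in[t]$, each a copy of $[q]$. A set of options is \emph{legal} if, for some $h$, it contains marker $h$ and its part in each of the cells $(h,1),\dots,(h,t)$ lies in the image of $\Gamma$.

For $h\in\{1,2\}$, define a distribution $\mu_h$ on legal sets as follows. Independently draw uniform strings $u^1,\dots,u^t$, a uniform index $j\in[t]$ and a challenge $Z$. The set consists of marker $h$, a copy of $\Gamma(u^i)$ in cell $(h,i)$ for each $i$, and a copy of $Z$ in cell $(3-h,j)$.

Thus $X\sim\mu_1$ and $Y\sim\mu_2$ are disjoint exactly when each solves the other's challenge in the cell where it is posed. For independent $X$ and $Y$, this has probability at most $\pi$. The definitions also give the following property.
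\begin{itemize}
\item[($*$)] From a set $Y$ in the support of $\mu_h$ and any legal set $X'$ disjoint from $Y$, we can compute a solution of the challenge of $Y$ in polynomial time.
\end{itemize}
Indeed, $X'$ does not contain marker $h$. So it has a set $\Gamma(u)$ in every cell $(3-h,j)$, including the cell of the challenge.

The next lemma says that we cannot avoid disjoint pairs without discarding almost all the sets on one side.

\begin{lemma}\label{cross}
Let $\cX$ and $\cY$ be families such that every set in $\cX$ meets every set in $\cY$. If the puzzle has defect at most $\eta$, then $\mu_1(\cX)\,\mu_2(\cY)\le 4/t+2\eta$.
\end{lemma}

\begin{proof}
Draw each challenge together with the string $\sigma$ from the definition of defect. We can then write $X=X(u,\alpha)$, where $u=(u^1,\dots,u^t)$ is uniform and $\alpha=(j_\alpha,Z_\alpha,\sigma_\alpha)$. Similarly, write $Y=Y(v,\beta)$. The variables $u,\alpha,v,\beta$ are independent.

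Let $I(u,\alpha)$ indicate that $X\in\cX$ and $\sigma_\alpha$ solves $Z_\alpha$. Let $J(v,\beta)$ indicate that $Y\in\cY$ and $\sigma_\beta$ solves $Z_\beta$. Put $p=\E I$ and $p'=\E J$. Then $\mu_1(\cX)\mu_2(\cY)\le pp'+2\eta$. Define
\[
\begin{aligned}
G(\alpha,\beta)&=\E_u[I(u,\alpha)\mid u^{j_\beta}=\sigma_\beta],&\qquad G_0(\alpha)&=\E_u I(u,\alpha),\\
H(\alpha,\beta)&=\E_v[J(v,\beta)\mid v^{j_\alpha}=\sigma_\alpha],& H_0(\beta)&=\E_v J(v,\beta).
\end{aligned}
\]
If $G$ and $H$ were both positive at some $(\alpha,\beta)$, there would be sets in $\cX$ and $\cY$ that solve each other's challenges. These would be disjoint. Hence $GH=0$.

Fix $\alpha$. The $t$ functions $\E[I\mid u^j]-G_0$ are the projections of $I$ onto the spaces of mean zero functions of $u^j$. These spaces are mutually orthogonal. So the squared $L^2$ norms of the $t$ functions sum to at most $\E_u I^2=G_0$. The pair $(j_\beta,\sigma_\beta)$ is uniform on $[t]\times\{0,1\}^k$, and therefore $\|G-G_0\|_2^2\le p/t$. Likewise $\|H-H_0\|_2^2\le p'/t$. Also $\|G_0\|_2^2\le\E G_0=p$ and $\|H\|_2^2\le\E H=p'$. By the Cauchy--Schwarz inequality,
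\[
pp'=\E[G_0H_0-GH]=\E[G_0(H_0-H)]+\E[(G_0-G)H]\le2\sqrt{pp'/t}.
\]
Thus $pp'\le4/t$.
\end{proof}

\subsection{Bargaining by stable marriage}

We add two special options, $+$ and $-$, to the $K$ ordinary ones. A \emph{block} has two \emph{principals}, a man $m$ and a woman $w$. Its other members are \emph{helpers}. They are two men $r,s$, two women $R,S$ and, for each option $e\in[K]\cup\{+,-\}$, a \emph{sextet} of three men $a_e,b_e,c_e$ and three women $A_e,B_e,C_e$. A block thus has $3K+9=6tq+15$ people of each sex. The helpers' lists have the following \emph{heads}:
\[
\begin{array}{ll@{\qquad\qquad}ll}
a_e:&C_e>w>B_e & A_e:&c_e>m>b_e\\
b_e:&A_e>C_e & B_e:&a_e>c_e\\
c_e:&B_e>A_e & C_e:&b_e>a_e\\
r:&S>w & R:&s>m\\
s:&w>R & S:&m>r
\end{array}
\]
The sextet is the device that Cechl\'arov\'a and Fleiner \cite{cf} use to simulate parallel edges.

The woman $w$ has a legal set $X\subseteq[K]$, and the man $m$ has a legal set $Y\subseteq[K]$. Each principal is either \emph{flexible} or \emph{stubborn}. Write $a_X$ for the men $a_e$ with $e\in X$, in increasing order of $e$, and define $A_Y$ similarly. The principals' heads are:
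\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{flexible}& w:\ a_+>a_X>r>a_->s & m:\ A_->A_Y>R>A_+>S\\
\text{stubborn}& w:\ a_+>a_X>r>s>a_- & m:\ A_->A_Y>R>S>A_+
\end{array}
\]

A market of size $n$ has $\ell$ blocks. Any people left over are \emph{fillers}, and they take the smallest indices. A filler ranks the other sex in index order. A member of a block ranks the fillers in index order, then the head given above, and then everybody else in index order. These lists are the \emph{legal lists}, and a profile made of them is a \emph{legal profile}. Only principals have more than one legal list.

We give the same index to $m$ and $w$, to $r$ and $R$, and to $s$ and $S$. We do the same for $a_e,b_e,c_e$ and $A_{\bar e},B_{\bar e},C_{\bar e}$, where $e\mapsto\bar e$ exchanges $+$ and $-$ and fixes the ordinary options. Taking mirror images then preserves legality, and exchanges the roles of $X$ and $Y$.

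The fillers play no strategic role. If they are truthful, induction on $i$ shows that fillers $m_i$ and $w_i$ marry in every stable matching, whatever the others report. The stable matchings are then those of the market without the fillers, extended by these couples. If a filler with index $i$ lies, the first $i-1$ couples still marry, so the liar cannot gain. We therefore ignore the fillers, and ``first choice'' means the first entry of a head.

\begin{lemma}\label{block}
The following statements, and their mirror images, hold in each block of a legal profile.
\begin{enumerate}
\item[(i)] Let $w$ report any list. Consider the sequence consisting of $-$ followed by $Y$ in increasing order. Her male optimal partner is $a_e$ for the first $e$ in this sequence such that she reports $a_e$ above $s$. If there is no such $e$, it is $s$.
\item[(ii)] Let a female helper report any list. Her male optimal partner is, by her true list, no better than her partner in any stable matching of the true profile.
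\item[(iii)] A stable matching marries $w$ to $a_e$ if and only if it marries $m$ to $A_e$.
\item[(iv)] If both principals are flexible and $X\cap Y=\emptyset$, every stable matching gives one of them his or her first choice.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the men-proposing algorithm, letting the male helpers propose first. Their first choices are distinct. Afterwards $w$ holds $s$, and the only free people in the block are $m$ and $R$. Now $m$ proposes to the women $A_e$ along the sequence in (i).

When he proposes to $A_e$, she releases $b_e$. Then $C_e$ takes $b_e$ and releases $a_e$, who proposes to $w$. There are two cases.
\begin{itemize}
\item If $w$ reports $a_e$ above $s$, she releases $s$. He goes to $R$, and the run in this block stops.
\item Otherwise $a_e$ goes to $B_e$, who releases $c_e$. Then $A_e$ takes $c_e$ and releases $m$, who moves on. All three women of this sextet now hold their first choices.
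\end{itemize}
If the sequence is exhausted, $m$ goes to $R$. No man goes beyond the head of his list, so the blocks do not interact. This proves (i).

For (ii), consider the truthful run. A female helper either ends with her first choice, or receives only one proposal, or is the woman $A_e$ who ends with $m$. In the first case she cannot do better. In the second case her list is never consulted. In the third case the run changes only if she reports $b_e$ above $m$. Then $m$ moves on as above, no further proposal reaches her, and she ends with $b_e$, who is worse. So she cannot improve on her true male optimal partner, and (ii) follows from (F1).

For (iii), the run and (F1) show that all stable partners of a female helper are in the head of her list. If $w$ marries $a_e$, then $B_e$ must marry $c_e$, and $C_e$ must marry $b_e$. This leaves only $m$ for $A_e$. The converse is the mirror image.

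For (iv), part (i) shows that the worst stable partners of $w$ and $m$ are $a_-$ and $A_+$. In the women-proposing run, $m$ accepts $A_+$ and releases $S$, who goes to $r$. So the worst stable partner of $r$ is his first choice $S$, and $w$ cannot marry $r$. Nor can she marry $a_e$ with $e\in X$, because by (iii) $m$ would marry $A_e$, whom he ranks below $A_+$. Hence either she marries $a_+$, or she marries $a_-$ and $m$ marries $A_-$.
\end{proof}

\subsection{A gender neutral procedure}

To break symmetry we use the simple signatures of \cite{prvw}. Concatenate the men's lists, as sequences of indices, and do the same for the women. The \emph{favoured sex} is the one with the lexicographically smaller sequence, or the men in a tie. Taking the mirror image changes the favoured sex unless $\bar P=P$.

Suppose that a block has $X\cap Y\ne\emptyset$, and let $e^*=\min(X\cap Y)$. Its \emph{compromise} contains the couples
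\[
(a_{e^*},w),\quad(m,A_{e^*}),\quad(b_{e^*},C_{e^*}),\quad(c_{e^*},B_{e^*}),\quad(r,S),\quad(s,R).
\]
Every other sextet $e$ is matched internally, by giving one sex its first choices. This sex is the men if $w$ prefers $a_e$ to $a_{e^*}$, and the women if $m$ prefers $A_e$ to $A_{e^*}$. By the choice of $e^*$, these two conditions never hold together. If neither holds, it is the favoured sex.

To see that the compromise is stable, consider the men who do not have their first choices.
\begin{itemize}
\item The women whom $m$ or $a_{e^*}$ would prefer all have their first choices.
\item The man $s$ would prefer only $w$, and $b_{e^*}$ only $A_{e^*}$. Both women prefer their partners.
\item A man of a sextet $e$ in which the women have their first choices could only block with $w$, and only if he is $a_e$. But $w$ does not prefer $a_e$ to $a_{e^*}$.
\end{itemize}

\begin{example}
Ignoring legality, let $X=\{1,3\}$ and $Y=\{2,3\}$, with both principals flexible. Then $w$ marries $a_-$ in the male optimal matching, $a_3$ in the compromise, and $a_+$ in the female optimal matching. If she reports her stubborn list, her worst stable partner becomes $a_3$. If she reports the flexible list with set $\{1\}$, her only stable partners are $a_+$ and $a_-$.
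\end{example}

Our procedure $f$ is defined on all profiles by three rules.
\begin{enumerate}
\item If the profile is legal and the two sets meet in every block, return the compromise in every block.
\item If there are illegal lists and they all belong to one sex, return the matching that is optimal for the other sex.
\item Otherwise, return the matching that is optimal for the favoured sex.
\end{enumerate}
This is a polynomial time stable marriage procedure. It is gender neutral, since each rule commutes with taking mirror images when $\bar P\ne P$.

Our distribution $D$ draws $X\sim\mu_1$ and $Y\sim\mu_2$ in each block, and makes each principal stubborn with probability $1/t$. All these choices are independent, so $D$ is independent and samplable.

\begin{lemma}\label{exists}
Fix any stable marriage procedure $g$ and any block. With probability at least $1-6/t-2\eta-\pi$, a principal of this block can manipulate $g$ at $P\sim D$ using a list in the support of his or her distribution.
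\end{lemma}

\begin{proof}
Fix the lists outside the block, and allow only reports in the supports. Let $\cY$ consist of the sets $Y$ in the support of $\mu_2$ such that, when $m$ reports the flexible list with set $Y$, no report gets $w$ her first choice under $g$. Define $\cX$ in the same way with the principals exchanged. By Lemma~\ref{block}(iv), every set in $\cX$ meets every set in $\cY$.

Suppose that both principals are flexible, that $X\cap Y\ne\emptyset$, and that neither can manipulate. We claim that $g$ does not marry $w$ to $a_+$. If it did, $m$ would marry $A_+$ by Lemma~\ref{block}(iii). Let him report the stubborn list with the same set. By the mirror image of Lemma~\ref{block}(i), his worst stable partner becomes $A_{e^*}$. His two lists agree down to $A_{e^*}$, so $g$ must now give him someone he truly prefers to $A_+$. This is a manipulation, which proves the claim.

As $w$ does not have her first choice and cannot manipulate, $Y\in\cY$. By symmetry, $X\in\cX$. Thus, if neither principal can manipulate, then one of them is stubborn, or the sets are disjoint, or $(X,Y)\in\cX\times\cY$. These events have probabilities at most $2/t$, $\pi$ and, by Lemma~\ref{cross}, $4/t+2\eta$.
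\end{proof}

\begin{lemma}\label{hard}
Let $P$ be in the support of $D$, and suppose that the two sets meet in every block. In every manipulation of $f$ at $P$, a principal reports a legal list whose set is disjoint from that of the other principal of the block.

Consequently, if a circuit finds a manipulation of $f$ at $P\sim D$ with probability $\xi$, then a circuit with only polynomially many more gates solves a random challenge with probability at least $(\xi-\ell\pi)/(2\ell)$.
\end{lemma}

\begin{proof}
By symmetry, suppose that the liar is a woman. If she is a helper, her report is illegal. So $f$ returns the male optimal matching, and she does not gain by Lemma~\ref{block}(ii).

Now let her be a principal $w$. If her report is illegal, Lemma~\ref{block}(i) shows that she marries $s$, $a_-$ or some $a_e$ with $e\in Y$. If her report is legal and its set meets $Y$, she marries some $a_e$ with $e\in Y$. She prefers none of these men to her truthful partner $a_{e^*}$. This proves the first statement.

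Given a challenge, choose one of the $2\ell$ principals uniformly and use the challenge in that person's list. Sample the rest of the profile, and run the circuit. The profile has distribution $D$ and is independent of the chosen principal. With probability at least $\xi-\ell\pi$, the sets meet in every block and the circuit finds a manipulation. By ($*$), we then obtain a solution of the challenge of some principal. With conditional probability $1/(2\ell)$ this is the chosen one. Finally, fix the random choices that maximise the probability of success.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Statement 3 clearly implies statement 2.

Assume statement 2, and let $(D,f)$ be an escape. As $f$ runs in polynomial time, the Cook--Levin reduction turns a profile $P$ into a 3-CNF formula whose solutions encode the manipulations of $f$ at $P$. For $P\sim D$, this formula is satisfiable with noticeable probability, because $f$ is itself a stable marriage procedure. Solutions can be found with only negligible probability. This is statement 1.

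Assume statement 1. Use the formula puzzle of the hard formulas with $\kappa=\lfloor n^\gamma\rfloor$, and let $t$ be the power of two in $[\kappa,2\kappa)$. The defect is at most $2^{-\kappa}$. Circuits of size polynomial in $n$ solve the challenge with negligible probability, and in particular $\pi$ is negligible. The width $q$ is polynomial in $\kappa$. So, for small enough $\gamma>0$ and all large $n$, we have $6tq+15\le n^{\epsilon/2}$, and there is room for $\ell=\lceil 2n^{1-\epsilon}\rceil$ blocks. For the remaining $n$, let everybody be a filler.

By Lemma~\ref{hard}, $f$ is hard to manipulate on $D$. By Lemma~\ref{exists}, for any $g$ the expected fraction of blocks with no manipulator of the required kind is $O(n^{-\gamma})$, uniformly in $g$. By Markov's inequality, with probability $1-O(n^{-\gamma})$ at least half the blocks contain one.
\end{proof}

Applied to a single formula, the construction gives an unconditional statement. Unlike the usual NP-hardness proofs, it concerns every profile in the support.

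\begin{theorem}
Given a 3-CNF formula $\varphi$ and a power of two $t\ge2$, we can construct, in time polynomial in $|\varphi|$ and $t$, a sampler for an independent distribution $D$ and a circuit for a gender neutral stable marriage procedure $f$ with these properties.
\begin{itemize}
\item From any profile in the support of $D$ and any manipulation of $f$ at it, a satisfying assignment of $\varphi$ can be computed in polynomial time.
\item If $\varphi$ is satisfiable, every stable marriage procedure is manipulable at $P\sim D$ with probability at least $1-7/t$.
\end{itemize}
\end{theorem}

\begin{proof}
Add $\log_2t$ new variables to $\varphi$, each with a unit clause, so that $\pi\le1/t$. Use the formula puzzle of this fixed formula, with one block and no fillers. If the two sets in the profile are disjoint, ($*$) gives a solution of a challenge. Otherwise Lemma~\ref{hard} and ($*$) give one from the manipulation. The challenge records $\rho$, so we obtain a satisfying assignment. The second property is Lemma~\ref{exists} with $\eta=0$.
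\end{proof}

\section{Correlated preferences}

The construction above needs lists with a great many possible initial segments. We now show that, for independent lists, this feature is necessary. Independence allows the lists to be very similar: each may, for example, be a random perturbation of the same fixed ranking. We put no restriction on the lists that a manipulator may report.

\subsection{Removing manipulations that are hard to find}

Pini et al.\ \cite{prvw} gave a manipulation that works against every procedure on a special class of profiles. We need the following simple extension.

\begin{lemma}\label{force}
Let $p$ be the best partner that person $i$ can obtain, by any report, from the Gale--Shapley algorithm with the other sex proposing. In polynomial time we can compute a \emph{forcing list} with which $i$ marries $p$ under every stable marriage procedure.
\end{lemma}

\begin{proof}
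Use (F4) to find a list that obtains $p$, and move $p$ to its top. The run of the algorithm does not change, since $p$ was already ranked above everyone else who proposes to $i$. By (F1), $p$ is now both the reported first choice and the worst stable partner of $i$.
\end{proof}

A list has $n$ \emph{cuts} $(p,U)$, where $p$ is a person on the list and $U$ is the set of people ranked above $p$. Given a family $\cT_i$ of cuts for each person $i$, call a list of $i$ \emph{regular} if all its cuts belong to $\cT_i$.

\begin{theorem}\label{convert}
Let $P$ be a random profile with independent lists. Suppose that each family $\cT_i$ has at most $T$ cuts, where $T\ge n$, and that all lists of $P$ are regular with probability at least $1-\theta$. Let $f$ be a stable marriage procedure. Suppose that, for each person, the forcing list is a manipulation of $f$ at $P$ with probability at most $\delta$, and that the same bound holds for each fixed list.

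Then, for every integer $h\ge1$, there is a stable marriage procedure $g$ such that
\[
\Pr[\,g(P)\ne f(P)\text{ or $g$ is manipulable at $P$}\,]\le\theta+\frac{8n^2T^2}{h}+8n^3h^3\delta.
\]
Moreover, $g$ is computed by a circuit of size polynomial in $n$, $T$ and $h$, with gates for $f$.
\end{theorem}

The new procedure offers each person a menu of partners, and works out who might have lied. It gives all of these suspects their best partners from their menus. The difficulty is to define the suspects so that a stable matching can always do this.

\begin{proof}
For each person, draw $h^2$ \emph{menu lists} and $h$ \emph{test lists} from that person's distribution, independently of each other and of $P$. We prove the bound on average over these samples. It then holds for some fixed choice of them.

\emph{Menus.} At a profile $Q$, the \emph{menu} $L_i(Q)$ is the set of partners that $f$ gives $i$ when the list $Q_i$ is replaced by one of the menu lists of $i$. It does not depend on $Q_i$. The \emph{target} of $i$ is the best member of $L_i(Q)$ according to $Q_i$. Call $Q$ \emph{consistent} if $f(Q)$ gives everybody his or her target.

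Fix all lists of $P$ except $P_i$. The partners obtained from $P_i$ and from the menu lists are $h^2+1$ independent and identically distributed variables. At most $n$ of them take a value that no other takes. By symmetry, $f_i(P)\notin L_i(P)$ with probability at most $n/h^2$. The menu contains someone better than $f_i(P)$ with probability at most $h^2\delta$. So $P$ is inconsistent with probability at most
\[
\zeta=2n\,(n/h^2+h^2\delta).
\]

\emph{Suspects.} Order the $2n$ people arbitrarily. Fix two people $i<j$ and the lists $z$ of everybody else. Write $x$ for a list of $i$ and $y$ for a list of $j$. For each $\lambda=((p,U),(p',U'))\in\cT_i\times\cT_j$, put
\begin{align*}
\cX_\lambda&=\{x: x\text{ has the cut }(p,U),\ p'\in L_j(x,z),\ U'\cap L_j(x,z)=\emptyset\},\\
\cY_\lambda&=\{y: y\text{ has the cut }(p',U'),\ p\in L_i(y,z),\ U\cap L_i(y,z)=\emptyset\}.
\end{align*}
On $\cX_\lambda\times\cY_\lambda$, the targets of $i$ and $j$ are $p$ and $p'$. Conversely, every pair of regular lists lies in one of these rectangles, namely the one given by the cuts at the two targets.

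The stability of a matching that gives $p$ to $i$ and $p'$ to $j$ depends on $x$ and $y$ only through $U$ and $U'$. Call $\lambda$ a \emph{clash} if no such matching is stable. This is a property of $\lambda$ and $z$ alone. All profiles in the rectangle of a clash are inconsistent, since $f$ is stable.

We now \emph{mark} some lists of $i$ and $j$. Mark all their irregular lists. For each clash $\lambda$, mark all of $\cX_\lambda$ if it contains no test list of $i$, and otherwise mark all of $\cY_\lambda$. These marks are specific to the pair $\{i,j\}$ and to $z$.

A person $i$ is a \emph{suspect} at $Q$ if, for every $j\ne i$, the list $Q_j$ is unmarked for the pair $\{i,j\}$ and the remaining lists of $Q$. Whether $i$ is a suspect does not depend on $Q_i$.

\emph{The procedure.} If $i$ and $j$ are both suspects, then neither of their lists is marked for $\{i,j\}$. Both lists are therefore regular, and their rectangle is not that of a clash. So some stable matching of $Q$ gives both their targets.

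The same then holds for any set of three or more suspects, by induction on its size. Omit three different members in turn, take a stable matching for each of the three smaller sets, and form the median (F2). Each member has his or her target in at least two of the three matchings, and hence in the median.

If there are at least two suspects, let $g(Q)$ be a stable matching that gives all suspects their targets. If there is exactly one, let $g(Q)$ be optimal for the sex opposite to that suspect. If there is none, let it be male optimal. By (F3), $g$ has a circuit of the stated size, with the samples and the families $\cT_i$ built in.

\emph{Manipulations.} Suppose that $P$ is consistent, that everybody is a suspect at $P$, and that no forcing list is a manipulation of $f$ at $P$. Then $g(P)=f(P)$. A person $i$ who lies remains a suspect and keeps the same menu. If there is another suspect, $i$ gets a member of $L_i(P)$, who is no better than $f_i(P)$. If there is not, $i$ gets a partner obtainable from the Gale--Shapley algorithm with the other sex proposing. By Lemma~\ref{force}, this partner is also no better than $f_i(P)$. Hence $g$ is not manipulable at $P$.

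\emph{Probabilities.} Fix $i<j$, and condition on $z$ and the menu lists. If $\cX_\lambda$ has probability $\alpha$, then it contains $P_i$ but no test list of $i$ with probability $\alpha(1-\alpha)^h\le1/h$. So a clash marks $P_i$ with probability at most $T^2/h$.

If a clash marks $P_j$, then $(x,P_j,z)$ is inconsistent for some test list $x$ of $i$. Without the conditioning, each of these $h$ profiles is distributed as $P$ and is independent of the menu lists. So this has probability at most $h\zeta$.

There are fewer than $2n^2$ pairs. The three conditions above therefore fail with total probability at most
\[
\theta+\zeta+2n^2\left(\frac{T^2}{h}+h\zeta\right)+2n\delta\ \le\ \theta+\frac{2n^2T^2+6n^4}{h}+8n^3h^3\delta.
\]
As $T\ge n$, this gives the stated bound.
\end{proof}

Call a distribution \emph{narrow} if, for every $c$, there are families $\cT_i$ of size polynomial in $n$ for which all lists are regular with probability $1-O(n^{-c})$.

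\begin{corollary}\label{narrow}
Let $D$ be independent and narrow, and let $f$ be a polynomial time stable marriage procedure that is hard to manipulate on $D$. For every $c$, there is a stable marriage procedure, computed by polynomial size circuits, that with probability $1-O(n^{-c})$ agrees with $f$ and is not manipulable. In particular, $(D,f)$ is not an escape.
\end{corollary}

\begin{proof}
For each $n$, a polynomial size circuit can play the most successful of the strategies in Theorem~\ref{convert}. So we may take $\delta$ negligible. Choose polynomial $T$ with $\theta=O(n^{-c})$, and take $h=\lceil n^{c+2}T^2\rceil$.
\end{proof}

\begin{example}\label{examples}
The following distributions are narrow.
\begin{itemize}
\item Each list is single-peaked on a fixed axis. Its initial segments are intervals of the axis, so there are $O(n^3)$ cuts.
\item Each person has a fixed reference list, and ranks everybody within $d=O(\log n)$ positions of their place on it. An initial segment of size $j$ contains the first $j-d$ people on the reference list and lies within the first $j+d$. So there are at most $n^24^d$ cuts.
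\item Each list follows a Mallows model about a fixed reference list, with constant dispersion $\phi<1$. That is, a list with $v$ inversions has probability proportional to $\phi^v$. A given entry moves by $d$ or more positions with probability at most $2\phi^d/(1-\phi)$ \cite{bm}. A union bound over the $2n^2$ entries reduces this case to the previous one.
\end{itemize}
\end{example}

\subsection{A threshold for master lists}

Call a distribution \emph{$d$-close} if each sex has one fixed master list, and every person always ranks everybody within $d$ positions of their place on that master list. A polynomial time, length preserving function $F$ is an \emph{exponentially hard one-way function} if there is $c>0$ such that, for all large $k$, circuits of size $2^{ck}$ find a preimage of $F(v)$, for uniform $v\in\{0,1\}^k$, with probability at most $2^{-ck}$.

\begin{theorem}\label{threshold}
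Let $d=d(n)\le n$ be an integer computable in time polynomial in $n$.
\begin{enumerate}
\item If $d=O(\log n)$, no escape has an independent $d$-close distribution.
\item If $d=\omega(\log n)$ and exponentially hard one-way functions exist, there is an escape $(D,f)$ with $D$ independent and $d$-close and $f$ gender neutral. Every stable marriage procedure is manipulable at $P\sim D$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part follows from Corollary~\ref{narrow} and Example~\ref{examples}.

For the second part, define a puzzle on $[k]\times\{0,1,2\}$ by
\[
\Gamma(u)=\{(i,1-F(u)_i):i\in[k]\}\cup\{(i,2):u_i=1\},\qquad Z=\{(i,F(v)_i):i\in[k]\},
\]
with $v$ uniform. Then $u$ solves $Z$ exactly when $F(u)=F(v)$. Taking $\sigma=v$ shows that the defect is zero.

For large $n$, let $t$ be the largest power of two with $t^3\lceil\log_2n\rceil\le d$, and let $k=t\lceil\log_2n\rceil$. Then $t\to\infty$ and $k=\omega(\log n)$. So circuits of size polynomial in $n$ solve the challenge with negligible probability.

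Use a single block, and make everybody else a filler. The block has $18t^2\lceil\log_2n\rceil+15=o(d)$ people of each sex. Every list begins with the fillers in index order, so for large $n$ the distribution is $d$-close to the index orders. For the remaining $n$, use only fillers. Lemmas~\ref{exists} and~\ref{hard} complete the proof.
\end{proof}

\section{Voting rules}

Pini et al.\ used voting rules to build stable marriage procedures. Our construction can be carried in the other direction. Consider deterministic rules that elect one candidate from the strict rankings of two voters. A rule is \emph{Pareto efficient} if no candidate is preferred to the winner by both voters, and \emph{anonymous} if exchanging the two votes never changes the winner. Manipulation and hardness are defined as before.

For a distribution of votes, let $\Delta(g)$ be the minimum, over the two voters, of the probability that $g$ does not elect that voter's first choice. This is the distance from $g$ to the nearer dictatorship.

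\begin{theorem}\label{voting}
Suppose that NP search is hard on average. There is a samplable distribution of two independent votes, over polynomially many candidates in a parameter $\kappa$, with these properties as $\kappa\to\infty$.
\begin{itemize}
\item Every Pareto efficient rule $g$ is manipulable with probability at least $\Delta(g)-O(\kappa^{-1/2})$.
\item Some polynomial time, anonymous and Pareto efficient rule $f$ is hard to manipulate, and $1-\Delta(f)$ is negligible.
\end{itemize}
\end{theorem}

\begin{proof}
Use the hard formula puzzle, with $t$ the power of two in $[\kappa,2\kappa)$. The candidates are the options $[K]\cup\{+,-\}$. A \emph{plus list} ranks $+$ first, then a legal set in increasing order, then $-$, and then the other options in increasing order. A \emph{minus list} is the same with $+$ and $-$ exchanged. Voter 1 has the plus list of $X\sim\mu_1$, and voter 2 has the minus list of $Y\sim\mu_2$.

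Let $g$ be Pareto efficient. Both voters prefer $+$ to every ordinary option outside $Y$, and both prefer $-$ to every ordinary option outside $X$. So $g$ elects $+$ or $-$ when the sets are disjoint. Let $\cY$ consist of the sets $Y$ against which voter 1 has no vote that elects $+$, and define $\cX$ symmetrically. Every set in $\cX$ then meets every set in $\cY$. By Lemma~\ref{cross}, one of the two families, say $\cY$, has probability $O(\kappa^{-1/2})$. Voter 1 can manipulate whenever $Y\notin\cY$ and $g$ does not elect $+$. This proves the first property.

Define $f$ as follows. If the votes are a plus list and a minus list whose sets meet, elect the smallest common option. If exactly one vote is a plus or minus list, elect its first choice. In all other cases, elect whichever of the two first choices comes earlier in a fixed order. This rule is anonymous. It is Pareto efficient, because no candidate is preferred by both voters to a first choice or to the smallest common option. Also $\Delta(f)\ge1-\pi$.

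Suppose that the true sets meet. If voter 1 reports anything but a plus list, $-$ is elected. If she reports a plus list whose set meets $Y$, an option in $Y$ is elected. She prefers none of these to $\min(X\cap Y)$. So any manipulation by her uses a legal set disjoint from $Y$, and by ($*$) it solves the challenge of $Y$. The same holds for voter 2. Hardness follows as in Lemma~\ref{hard}.
\end{proof}

\section{Related work}

The closest work is that of Pini et al.\ \cite{prvw}. We take from it the ideas of encoding a witness in a preference list, of a manipulation that works against all procedures, and of using signatures to obtain gender neutrality. Their hardness results concern the worst case of particular procedures. We prove hardness on average, on distributions where every other procedure is manipulable too.

Teo et al.\ \cite{tst} and Shen et al.\ \cite{sdt} give algorithms for manipulating the Gale--Shapley algorithm by reordering lists. If truncation is allowed, a person can easily force his or her best stable partner, and no lie achieves more \cite{dgs}. Complete lists are thus essential for a computational barrier. Kupfer \cite{kupfer} determines the effect of one optimal truncation on a uniformly random market. Hoffman et al.\ \cite{hlm} study the number of stable matchings under Mallows preferences. These papers do not compare computational and unconditional resistance to manipulation.

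In voting, the main results on average-case hardness are negative. Conitzer and Sandholm \cite{cs06} give conditions under which manipulations are usually easy to find. Quantitative Gibbard--Satterthwaite theorems \cite{fkkn,ikm,mr} show that, for uniformly random votes, random lies succeed with noticeable probability against rules that are far from the non-manipulable ones. Theorem~\ref{voting} shows that, under our assumption, this does not extend to all independent distributions, even those on which manipulations must exist. Faliszewski et al.\ \cite{fhhr} show that many hardness results for particular voting rules disappear on single-peaked electorates. Corollary~\ref{narrow} has a similar message, and applies to all efficient stable marriage procedures at once.

Elkind and Lipmaa \cite{el} use one-way functions in a pre-round to make voting rules hard to manipulate. Conitzer and Sandholm \cite{cs04} construct settings in which a manipulable mechanism does better than every truthful one if an agent fails to solve an NP-hard problem, and Othman and Sandholm \cite{os} study the limits of this effect. Our notion of escape has the same aim. Here the requirement on the mechanism is ordinary stability, and we prove that efficient agents fail with overwhelming probability.

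Several of our tools come from elsewhere. Gonczarowski et al.\ \cite{gnor} embed set disjointness in stable marriage to prove communication lower bounds. Expressing satisfiability as disjointness of sets of clauses follows Williams \cite{williams}. Menus are standard in mechanism design, and rectangles in communication complexity. The fact that pairwise compatible couples lie in a common stable matching is classical \cite{gi}. Our use of suspects is related to the work of Alon et al.\ \cite{alon} on identifying which player has deviated from a random strategy. In our setting the liar sees all the other reports first, so we may be left with several suspects and must satisfy them together.

\section{Conclusions}

We have shown that computational complexity can protect a stable marriage procedure on a distribution where every stable marriage procedure is almost always manipulable. This is possible exactly when NP search is hard on average, and it is compatible with independent lists and gender neutrality. For independent and narrow distributions it is impossible, since hardness can then be replaced by the absence of manipulations. For independent lists near master lists, the change occurs at displacement of order $\log n$, assuming exponentially hard one-way functions.

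Several questions remain. Our procedure is tailored to its distribution and depends on the names of the agents. Is there an escape that uses a procedure of independent interest? Corollary~\ref{narrow} does not cover Plackett--Luce preferences, or large ties broken uniformly at random. Do these admit an escape? The bound in Theorem~\ref{convert} loses polynomial factors, so it leaves open whether complexity can lower the rate of manipulation from one constant to a smaller one on narrow distributions. Finally, we have considered only a single manipulator. What can be achieved against coalitions?

\end{document}
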